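\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
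\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On Data-driven Multistage Optimization with Jointly Convex Costs:\\ Trading Unknown Distributions for Extra Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies multistage optimization with nonnegative costs that are jointly convex in the states and the uncertainty, as in linear programs with random right-hand sides.
The stages are independent, and each stage distribution is observed through $n$ samples of its own.
We construct a policy whose out-of-sample cost, averaged over the data, is at most the optimal cost of a decision maker who knows the distributions but faces additional centered noise.
There is no additive error, and the noise does not depend on the horizon, the state dimension, or the costs.
For arbitrary distributions on a $\delta$-dimensional cube of known size, rare shocks with variance of order $n^{-\min\{1/2,\,2/\delta\}}$ suffice, with an extra logarithm when $\delta=4$.
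For any number of independent scalar components whose densities are at least a known $1/L$ on their supporting intervals, Gaussian noise of variance $6L^2/(n-4)$ per component suffices once $n\ge5$.
Apart from that logarithm, both orders are optimal among all policies.
The policy feeds two mirror images of each outcome to two kernel-smoothed sample models and averages their decisions.
No single distributionally robust model has such a guarantee, for any noise of finite variance, if its ambiguity sets come from one cost-independent rule applied stagewise and have uniformly bounded fourth moments.
\end{abstract}

\section{Introduction}

In multistage stochastic convex optimization (MSCO), the distributions of demands or inflows often have to be inferred from a few observations per stage.
Distributionally robust multistage convex optimization (DR-MCO) responds by optimizing against a set of distributions in each stage.
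Zhang and Sun~\cite{ZS22}, building on~\cite{MEK18,ZS20}, analyze this approach for Wasserstein balls of radius $\rho$ around empirical measures of $n$ points in $\R^\delta$.
For $T$ stages, sub-Gaussian uncertainty and $\delta\ge3$, their out-of-sample guarantee requires $n\min\{\rho^\delta,\rho^2\}$ to be at least of order $\ln T$.
They bound the resulting conservatism by $\rho$ times the sum of the Lipschitz constants of the value functions.
In their experiments with five or ten samples, allowing outcomes other than the data improves the policies when demands are uncertain.
They observe no improvement when prices are uncertain.
The costs are jointly convex in the decisions and the uncertainty in the first case, and not in the second.
This raises the question of how much one must pay for not knowing the distributions in a jointly convex problem with few samples and many stages.

Existing finite-sample results typically give an additive error that involves constants of the problem.
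This is so for sample average approximation~\cite{Sha06}, for its Markovian variants~\cite{PH25}, and for the single-stage Wasserstein bounds of~\cite{Gao23}.
Concentration-based guarantees for other multistage robust models appear in~\cite{Yan21,GAH24}.
Sharper results use more structure, such as that of inventory control~\cite{QSZ26}, or growth and margin conditions on the value functions~\cite{WBG26}.

We measure the price in a different way, by the amount of noise that would do the same harm to a fully informed decision maker.
Let $v(\nu)$ be the optimal value under the true distributions $\nu$, and let $v^\Eval$ be the out-of-sample cost of a data-driven policy.
We seek a small centered kernel $\kappa$ such that
\begin{equation}\label{eq:goal}
  \E\,v^\Eval\le v(\nu*\kappa)
\end{equation}
for every jointly convex problem, with any number of stages.
This is a resource augmentation bound in the spirit of Bulow and Klemperer~\cite{BK96}.
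It involves no Lipschitz constant, curvature or diameter, and it is informative whenever the noisier problem has a finite value.
We are not aware of an earlier bound of this form for data-driven stochastic programs, even with two stages.

Several ingredients are known.
Bounding convex expectations by spreading the distribution goes back to~\cite{Mad59}.
The closest work that we know is by Dentcheva and Lin~\cite{DL22}, who smooth the empirical measure in single-stage problems and bound the bias of the in-sample optimal value.
The easy half of our Theorem~\ref{thm:transfer} is a multistage form of their argument.
Averaging the values or solutions of several sampled problems is studied in~\cite{LQ18,SL16}.
Our construction also draws on cross-fitting~\cite{CCD18}, on adding and subtracting the same noise as in data fission~\cite{LDWR21}, on placing the new observation among the data as in conformal prediction~\cite{VGS05}, and on barycentric transport~\cite{GRST17}.
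The new step is a reflection of each outcome after which a sample model is conservative conditionally on its own data, however unrepresentative those data are.
No union bound over the stages is then needed.

For jointly convex costs and independent stages with separate samples, we obtain the following results.
\begin{enumerate}
  \item We prove~\eqref{eq:goal} for arbitrary distributions on a cube of known size, with a kernel made of rare shocks.
  Under known density bounds we prove it with a small Gaussian kernel (Theorem~\ref{thm:main}).
  If the uncertainty consists of independent blocks, the kernel of a block depends on that block alone.
  \item We show that no policy can satisfy~\eqref{eq:goal} on these classes with a noise variance of smaller order, even for two stages (Theorem~\ref{thm:lower}).
  The bounds match up to constants for arbitrary distributions in every dimension $\delta\ne4$ and for scalar distributions with Lipschitz quantile functions.
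  They match up to logarithms in the other cases.
  \item We show that a single DR-MCO model can miss~\eqref{eq:goal} by an arbitrarily large factor, if its ambiguity sets are built stagewise by one cost-independent rule and have uniformly bounded fourth moments (Theorem~\ref{thm:single}).
  This covers the nominal, CVaR, Wasserstein and robust models on bounded uncertainty sets, as well as plain kernel smoothing.
\end{enumerate}

Section~\ref{sec:model} defines the policy and states its guarantees.
Section~\ref{sec:oracles} constructs the reflections.
Section~\ref{sec:lower} contains the two impossibility results, and Section~\ref{sec:conclusion} discusses limitations.

\section{Data-driven Policy and Its Properties}\label{sec:model}

\subsection{Model Formulation}

Fix an initial state $x_0$ and a first outcome $\xi_1$.
In stage $t=1,\dots,T$, we observe $\xi_t\in\R^{\delta_t}$, choose $x_t\in\R^{d_t}$, and pay $f_t(x_{t-1},x_t;\xi_t)\in[0,+\infty]$.
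Infinite values encode constraints.

\begin{assumption}\label{as:convex}
Each $f_t$ is lower semicontinuous (lsc) and jointly convex in $(x_{t-1},x_t,\xi_t)$.
On each sublevel set $\{f_t\le c\}$ with $c<+\infty$, the state $x_t$ stays bounded when $(x_{t-1},\xi_t)$ stays bounded.
\end{assumption}

The second condition holds for bounded state spaces, and it also allows the state to record the history.
The standard example is a multistage linear program with fixed matrices and prices and with right-hand sides affine in $\xi_t$.
The costs are defined for all $\xi_t\in\R^{\delta_t}$.
Outside the set of possible outcomes, any extension satisfying Assumption~\ref{as:convex} may be used.

For probability measures $q=(q_2,\dots,q_T)$, set $\calQ_T^q:=0$ and
\begin{equation}\label{eq:dp}
  Q_t^q(x;\xi):=\min_{x'}\bigl\{f_t(x,x';\xi)+\calQ_t^q(x')\bigr\},\qquad
  \calQ_{t-1}^q(x):=\int Q_t^q(x;\xi)\dif q_t(\xi).
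\end{equation}
Partial minimization and integration preserve convexity, so $Q_t^q$ is jointly convex.
By backward induction, $v(q):=Q_1^q(x_0;\xi_1)$ is the least expected cost of a nonanticipative, possibly randomized policy under independent outcomes $\xi_t\sim q_t$.

\begin{assumption}\label{as:data}
For $t\ge2$, the vector $\xi_t$ is split into known blocks $\xi_{t,i}$ with unknown laws $\nu_{t,i}$.
For each block we have $n_{t,i}$ samples from $\nu_{t,i}$.
All samples and all blocks, over all stages, are mutually independent.
\end{assumption}

A stage may consist of a single block, and coordinates within a block may be dependent.
Independent sample paths of the process provide such data.
We drop the indices $(t,i)$ when discussing one block.

For each block, take two disjoint folds $A=(a_1,\dots,a_m)$ and $B=(b_1,\dots,b_m)$ of its samples, and a centered probability measure $\kappa$, called the kernel.
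Write $\Delta_z$ for the Dirac measure at $z$ and $\hat\nu_A:=\frac1m\sum_j\Delta_{a_j}$.
Our two in-sample models are ordinary risk-neutral MSCO models, with stage distributions
\[
  q_t^A:=\bigotimes_i(\hat\nu_{A_{t,i}}*\kappa_{t,i}),\qquad
  q_t^B:=\bigotimes_i(\hat\nu_{B_{t,i}}*\kappa_{t,i}).
\]
The in-sample value is $\hat v:=\frac12\bigl(v(q^A)+v(q^B)\bigr)$.
The benchmark $v(\nu*\kappa)$ is the optimal value under the stage distributions $\bigotimes_i(\nu_{t,i}*\kappa_{t,i})$.

By Fatou's lemma and~\cite[Theorem 1.17]{RW98}, the functions in~\eqref{eq:dp} for $q=q^A$ are lsc jointly in their arguments and the data, and the minima are attained.
By~\cite[Theorem 14.37]{RW98}, minimizers $\pi_t^A(x,\xi)$ can be chosen Borel measurable in $(x,\xi)$ and the data.
We choose $0$ where the minimum is $+\infty$, and define $\pi_t^B$ likewise.

\subsection{Out-of-Sample Guarantee}

We write $p\preceq q$ if $\int\phi\dif p\le\int\phi\dif q$ for every lsc convex $\phi$ with values in $[0,+\infty]$.
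The same notation is used for random vectors with these laws.

\begin{definition}[Reflection oracle]\label{def:oracle}
Let $\calF$ be a class of laws on $\R^\delta$.
A reflection oracle for $\calF$ with kernel $\kappa$ is a Borel map that takes the $n$ samples of a block, its new outcome $\xi$, and an independent random seed, and returns $u\in\R^\delta$.
For every $\nu\in\calF$, it must satisfy almost surely
\begin{equation}\label{eq:oracle}
  \Law(\xi+u\mid A)\preceq\hat\nu_A*\kappa,\qquad
  \Law(\xi-u\mid B)\preceq\hat\nu_B*\kappa .
\end{equation}
\end{definition}

An oracle knows neither $\nu$ nor the costs.
Given one for each block, with independent seeds, we use the policy in Algorithm~\ref{alg:policy}.
Its out-of-sample cost is $v^\Eval:=\E[\sum_tf_t(x_{t-1},x_t;\xi_t)\mid\text{data}]$.

\begin{algorithm}[ht]
\caption{Reflected Policy}\label{alg:policy}
\begin{algorithmic}[1]
\State solve the models $q^A$ and $q^B$ to obtain $\pi^A$ and $\pi^B$; set $x_0^A\gets x_0$ and $x_0^B\gets x_0$
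\For{$t=1,\dots,T$}
\State observe $\xi_t$ and assemble $u_t$ from the oracles of its blocks, with $u_1=0$
\State set $x_t^A\gets\pi_t^A(x_{t-1}^A,\xi_t+u_t)$ and $x_t^B\gets\pi_t^B(x_{t-1}^B,\xi_t-u_t)$
\State implement $x_t\gets\frac12(x_t^A+x_t^B)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:transfer}
Under Assumptions~\ref{as:convex} and~\ref{as:data}, suppose that each block has a reflection oracle for a class containing its law.
Then $v^\Eval\ge v(\nu)$ almost surely, and
\begin{equation}\label{eq:main}
  \E\,v^\Eval\le\E\,\hat v\le v(\nu*\kappa).
\end{equation}
\end{theorem}

\begin{proof}
Given the data, the policy is nonanticipative, so $v^\Eval\ge v(\nu)$.
By joint convexity, on every path,
\begin{equation}\label{eq:path}
  f_t(x_{t-1},x_t;\xi_t)\le\tfrac12f_t(x_{t-1}^A,x_t^A;\xi_t+u_t)+\tfrac12f_t(x_{t-1}^B,x_t^B;\xi_t-u_t).
\end{equation}
Let $\mathbf A$ collect the folds $A_{t,i}$, and put $\eta_t:=\xi_t+u_t$.
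The samples, outcome and seed of one block are independent of those of the other blocks.
Hence, given $\mathbf A$, the vectors $\eta_{t,i}$ are independent with laws $p_{t,i}=\Law(\eta_{t,i}\mid A_{t,i})$.
Replacing one factor at a time and using Tonelli's theorem, we obtain from~\eqref{eq:oracle} that $p_t:=\bigotimes_ip_{t,i}\preceq q_t^A$.
The state $x_{t-1}^A$ is a function of $\mathbf A$ and $\eta_1,\dots,\eta_{t-1}$.
Thus, for $t\ge2$,
\[
  \E\Bigl[f_t(x_{t-1}^A,x_t^A;\eta_t)+\calQ_t^{q^A}(x_t^A)\Bigm|\mathbf A,\eta_1,\dots,\eta_{t-1}\Bigr]
  =\int Q_t^{q^A}(x_{t-1}^A;\cdot)\dif p_t\le\calQ_{t-1}^{q^A}(x_{t-1}^A).
\]
All terms are nonnegative, so backward induction gives $\E[\sum_tf_t(x_{t-1}^A,x_t^A;\eta_t)\mid\mathbf A]\le v(q^A)$.
The same argument applies to $B$.
Taking expectations in~\eqref{eq:path} proves the first inequality.

For the second, let $F(\xi_2,\dots,\xi_T)\ge0$ be the total cost along a path of an optimal policy for $\nu*\kappa$.
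Then $v(q^A)\le\int F\dif\bigotimes_tq_t^A$.
The random measures $\hat\nu_{A_{t,i}}*\kappa_{t,i}$ are independent with means $\nu_{t,i}*\kappa_{t,i}$, so this integral has expectation $v(\nu*\kappa)$.
Again the same holds for $B$.
\end{proof}

\begin{example}[Two samples]
Let $\nu=\calN(\mu,\Sigma)$ with $\Sigma$ known and $\mu$ unknown.
Given two samples $a$ and $b$, take $m=1$ and $u=a-b$.
Given $a$, the vector $\xi+u=a+(\xi-b)$ has law $\calN(a,2\Sigma)$, and similarly for $\xi-u$ given $b$.
Two samples per stage are therefore at least as good as knowing the means and facing three times the covariance, in any dimension and over any horizon.
\end{example}

Our main theorem provides nonparametric oracles.
Define
\[
  r_\delta(n):=\begin{cases}n^{-1/2},&\delta\le3,\\ n^{-1/2}\ln(en),&\delta=4,\\ n^{-2/\delta},&\delta\ge5,\end{cases}
  \qquad
  h_\delta(n):=\begin{cases}(\ln n)^{3/2}n^{-1/2},&\delta=2,\\ (n^{-1}\ln n)^{1/\delta},&\delta\ge3.\end{cases}
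\]
With $\mathbf e_1,\dots,\mathbf e_\delta$ the unit vectors, define the shock kernel
\[
  \kappa_{\rho,R}:=(1-\rho)\Delta_0+\frac{\rho}{2\delta}\sum_{i=1}^\delta\bigl(\Delta_{3\delta R\mathbf e_i}+\Delta_{-3\delta R\mathbf e_i}\bigr).
\]

\begin{theorem}\label{thm:main}
There are reflection oracles that use $n$ samples for the following classes and kernels.
\begin{enumerate}
  \item[(a)] All laws supported on a translate of $[0,R]^\delta$, for $n\ge2$, with $\kappa=\kappa_{\rho,R}$ and $\rho=\min\{1,K_\delta r_\delta(n)\}$.
  \item[(b)] All laws on $\R$ with an $L$-Lipschitz quantile function, for $n\ge5$, with $\kappa=\calN\bigl(0,6L^2/(n-4)\bigr)$.
  \item[(c)] All laws on $(0,1)^\delta$, $\delta\ge2$, with a density between $1/\lambda$ and $\lambda$, for $n\ge7$, with $\kappa=\calN\bigl(0,K_{\delta,\lambda}h_\delta(n)^2I\bigr)$.
\end{enumerate}
The constants depend only on their subscripts.
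Consequently, under Assumptions~\ref{as:convex} and~\ref{as:data}, the bound~\eqref{eq:main} holds whenever each block is known to lie in one of these classes with given parameters.
\end{theorem}

The proof is given in Section~\ref{sec:oracles}.
Class (b) contains every law supported on an interval on which it has density at least $1/L$.
The interval need not be known.

\begin{remark}
Separate convexity is not enough.
Consider the two-stage cost $|1+x\xi|$ with $|x|\le c$, laws on $[-1,1]$, and a bounded kernel.
For small $c$ the cost is affine in $\xi$ on the relevant range, so $v(\nu*\kappa)=v(\nu)$.
Then~\eqref{eq:goal} would require learning the sign of the mean without error.
\end{remark}

\subsection{Confidence Levels and Conservatism}

If $v(\nu*\kappa)<+\infty$, then~\eqref{eq:main} shows that the reflected policy is feasible almost surely, with no further recourse assumption.
There is also a bound at any confidence level that remains independent of $T$.
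Let $\kappa^{(s)}$ be the law of $sw$ for $w\sim\kappa$.

\begin{corollary}\label{cor:confidence}
In the setting of Theorem~\ref{thm:transfer}, let $\alpha\in(0,1)$ and $s=1/(1-\alpha)$.
Then $v^\Eval\le v(\nu*\kappa^{(s)})$ with probability at least $\alpha$.
\end{corollary}

\begin{proof}
Let $G(s):=v(\nu*\kappa^{(s)})$ for $s\ge0$.
By induction in~\eqref{eq:dp}, the cost-to-go functions are jointly convex in $(x,s)$, so $G$ is convex.
It is nondecreasing because the kernels are centered.
We may therefore assume $G(1)<+\infty$.
Markov's inequality for $v^\Eval-G(0)\ge0$ gives $v^\Eval\le G(0)+s(G(1)-G(0))$ with probability at least $\alpha$.
Since $s\ge1$, the right-hand side is at most $G(s)$.
\end{proof}

Under a Lipschitz condition like the one in~\cite{ZS22}, the benchmark gives an additive bound.

\begin{corollary}\label{cor:lipschitz}
In the setting of Theorem~\ref{thm:main}, suppose that for all $t\ge2$ and all $x$, the function $Q_t^\nu(x;\cdot)$ is either identically $+\infty$ or $l_t$-Lipschitz on $(\R^{\delta_t},\norm{\cdot}_1)$.
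Suppose also that each block of class (b) has a density bounded above by some $\lambda$.
Put $\gamma:=3\delta R\rho$ for a block of class (a), and $\gamma:=\delta\lambda h^2$ for a block with kernel $\calN(0,h^2I)$.
Then
\[
  v(\nu)\le\E\,v^\Eval\le\E\,\hat v\le v(\nu)+\sum_{t=2}^Tl_t\sum_i\gamma_{t,i}.
\]
\end{corollary}

\begin{proof}
Use backward induction in~\eqref{eq:dp}, adding noise to one block at a time.
It suffices to show that $\int(\phi*\kappa-\phi)\dif\nu\le l\gamma$ for every convex $l$-Lipschitz $\phi$ on a block.
For class (a), this follows from $\int\norm{w}_1\dif\kappa=3\delta R\rho$.
In one dimension,
\[
  \int_\R\bigl[\phi(y+w)+\phi(y-w)-2\phi(y)\bigr]\dif y=w^2\bigl(\phi'(+\infty)-\phi'(-\infty)\bigr)\le2lw^2,
\]
so a Gaussian kernel gives $\int_\R(\phi*\kappa-\phi)\le lh^2$.
In dimension $\delta$, applying this to one coordinate at a time bounds the integral over the unit cube by $\delta lh^2$.
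The claim follows because $\phi*\kappa-\phi\ge0$ and the density is at most $\lambda$.
\end{proof}

The next example shows that~\eqref{eq:main} can be much stronger than an additive bound.

\begin{example}[A long lead time]
We order $y\in[0,T]$ in the first stage and finally pay $|\xi_2+\dots+\xi_T-y|$, where the demands are uniform on $[0,1]$.
Then $v(\nu)$ is of order $\sqrt T$.
For fixed $n$, an error bound linear in $T$ eventually dwarfs the optimal value.
So does the in-sample value of a Wasserstein model on $\R$ with a fixed radius $\rho>0$, which is at least $(T-1)\rho$.
In contrast, Theorem~\ref{thm:main}(b) and the central limit theorem give
$\limsup_{T\to\infty}\E\,\hat v/v(\nu)\le\sqrt{1+72/(n-4)}$.
\end{example}

\section{Reflection Oracles}\label{sec:oracles}

All our oracles start in the same way.
Besides $A$ and $B$, take $m-1$ further samples and insert the new outcome $\xi$ among them at a uniformly random position $J$.
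Call the resulting list $C=(c_1,\dots,c_m)$.
Then
\begin{equation}\label{eq:folds}
  A,B,C,J\text{ are independent},\qquad A,B,C\sim\nu^{\otimes m},\qquad \xi=c_J .
\end{equation}
The oracle finds a partner $a$ of $\xi$ from $A$ and a partner $b$ from $B$, and returns $u=a-b$.
Then $\xi+u=a+(\xi-b)$.
The residual $\xi-b$ reflects the discrepancy between $B$ and $C$, so it stays centered and small even if $A$ is unrepresentative.
The constructions are symmetric in $A$ and $B$, so we verify only the first relation in~\eqref{eq:oracle}.

\subsection{Reflection Oracles: Arbitrary Bounded Distributions}

For a list $S=(s_1,\dots,s_m)$, consider the barycentric transport problem
\begin{equation}\label{eq:bary}
  \overline W(C,S):=\min_{P}\ \frac1m\sum_{k=1}^m\Bigl\lVert c_k-\sum_{j=1}^mP_{kj}s_j\Bigr\rVert_\infty
\end{equation}
over doubly stochastic matrices $P$.
This is a linear program.
Take its lexicographically smallest minimizer and write $\tilde s_k:=\sum_jP_{kj}s_j$.
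The oracle solves~\eqref{eq:bary} for $S=A$ and $S=B$, and returns $u:=\tilde a_J-\tilde b_J$.

\begin{proposition}\label{prop:shock}
Let $\nu$ be supported on a translate of $[0,R]^\delta$.
Then this oracle satisfies~\eqref{eq:oracle} with $\kappa=\kappa_{\rho,R}$, for every $\rho\in(0,1]$ with $\rho\ge\E\,\overline W(C,B)/R$.
\end{proposition}

\begin{proof}
Write $\xi+u=\tilde a_J+w$ with $w:=c_J-\tilde b_J$.
The vector $w$ is a function of $(B,C,J)$, so it is independent of $A$.
Averaging it over $J$ gives the difference of the sample means of $C$ and $B$.
Hence
\[
  \E w=0,\qquad\norm{w}_\infty\le R,\qquad\E\norm{w}_\infty=\E\,\overline W(C,B)\le\rho R .
\]
Also $\E[\tilde a_J\mid A]=\frac1m\sum_ja_j$.
Therefore $\E[\ell(\xi+u)\mid A]=\int\ell\dif\hat\nu_A$ for every affine function $\ell$.

Fix $A$ and an lsc convex $\phi\ge0$ with $\int\phi\dif(\hat\nu_A*\kappa)<+\infty$.
Put $s:=3\delta R$.
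Since $\rho>0$, the function $\phi$ is finite on the $\ell_1$-ball of radius $s$ around each $a_j$.
Let $a^*$ be a point of $A$ that minimizes
\[
  \Gamma(a):=\frac1{2\delta}\sum_{i=1}^\delta\bigl[\phi(a+s\mathbf e_i)+\phi(a-s\mathbf e_i)\bigr]-\phi(a),
\]
and let $\Gamma^*:=\Gamma(a^*)$.
By the definition of the kernel,
\begin{equation}\label{eq:gain}
  \int\phi\dif(\hat\nu_A*\kappa)\ge\int\phi\dif\hat\nu_A+\rho\Gamma^*.
\end{equation}
Let $\ell$ be a supporting affine function of $\phi$ at $a^*$, and put $\psi:=\phi-\ell\ge0$.
Then $\psi(a^*)=0$, and the $2\delta$ values $\psi(a^*\pm s\mathbf e_i)$ sum to $2\delta\Gamma^*$.
If $\norm{z}_\infty\le3R$, then $a^*+z$ is a convex combination of $a^*$ and the points $a^*+\sign(z_i)s\mathbf e_i$, the latter with weights $|z_i|/s\le1/\delta$.
It follows that
\[
  0\le\psi(a^*+z)\le2\Gamma^*\qquad\text{whenever }\norm{z}_\infty\le3R .
\]
For $w\neq0$, put $\theta:=\norm{w}_\infty/(2R)\le\frac12$.
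Since $\norm{\tilde a_J-a^*}_\infty\le R$, the point $\tilde a_J+w/\theta$ is within $3R$ of $a^*$.
Thus
\[
  \psi(\tilde a_J+w)\le(1-\theta)\psi(\tilde a_J)+\theta\psi(\tilde a_J+w/\theta)\le\psi(\tilde a_J)+\Gamma^*\norm{w}_\infty/R,
\]
and the final bound is trivial for $w=0$.
Jensen's inequality and double stochasticity give $\E[\psi(\tilde a_J)\mid A]\le\int\psi\dif\hat\nu_A$.
Adding back $\ell$, we obtain $\E[\phi(\xi+u)\mid A]\le\int\phi\dif\hat\nu_A+\rho\Gamma^*$.
Together with~\eqref{eq:gain}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $m=\lfloor(n+1)/3\rfloor\ge n/4$, and rescale so that the cube is $[0,1]^\delta$.
Since $\overline W\le1$, it remains to show that $\E\,\overline W(C,B)=O(r_\delta(m))$ uniformly in $\nu$.

We first recall the duality of~\cite{GRST17} in this finite setting.
The minimax theorem and duality for the assignment problem give
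\[
  \overline W(C,B)=\max_{\norm{y_k}_1\le1,\ \beta_k\in\R}\ \frac1m\sum_k(y_k^\top c_k-\beta_k)-\frac1m\sum_j\max_k(y_k^\top b_j-\beta_k).
\]
Taking $\phi(z)=\max_k(y_k^\top z-\beta_k)$ and subtracting a constant, we see that
\[
  \overline W(C,B)\le\sup_{\phi\in\Phi}\int\phi\dif(\hat\nu_C-\hat\nu_B).
\]
Here $\Phi$ consists of the convex functions on the cube that vanish at $0$ and are $1$-Lipschitz for $\norm{\cdot}_\infty$.
By Bronshtein's theorem~\cite{Bro76}, the logarithm of the $\epsilon$-covering number of $\Phi$ in the supremum norm is $O(\epsilon^{-\delta/2})$.
Symmetrization and Dudley's entropy bound~\cite[Chapter 5]{Wai19} then give
\[
  \E\,\overline W(C,B)\le K\inf_{0<\tau\le1}\Bigl\{\tau+m^{-1/2}\int_\tau^1\epsilon^{-\delta/4}\dif\epsilon\Bigr\},
\]
with $K$ depending only on $\delta$.
Choose $\tau=m^{-\min\{1/2,\,2/\delta\}}$.
\end{proof}

\subsection{Reflection Oracles: Distributions with Density Bounds}

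To replace large shocks by small Gaussian noise, we make the residual symmetric around each data point.
Rearrange each of $A,B,C$ by the same Borel rule, which may consult a fourth independent fold $D$.
Denote the rearranged entries by $a_{(k)},b_{(k)},c_{(k)}$.
If the entry $c_J=\xi$ moves to position $I$, the oracle returns $u:=a_{(I)}-b_{(I)}$.

By~\eqref{eq:folds}, the index $I$ is uniform and independent of the folds.
Therefore
\begin{equation}\label{eq:ranks}
  \E[\phi(\xi+u)\mid A]=\frac1m\sum_{k=1}^m\E\bigl[\phi(a_{(k)}+w_k)\mid A\bigr],\qquad w_k:=c_{(k)}-b_{(k)} .
\end{equation}
Exchanging $B$ and $C$ shows that each $w_k$ is symmetric given $(A,D)$.
Below, $g$ and $g'$ are independent standard normal variables.

\begin{lemma}\label{lem:symmetric}
Let $X$ and $Y$ be symmetric real random variables.
\begin{enumerate}
  \item[(i)] If $|X|$ is stochastically smaller than $|Y|$, then $X\preceq Y$.
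  \item[(ii)] If $\Prob(|X|>\sqrt s)\le3e^{-s}$ for all $s\ge1$, then $X\preceq4g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because $\phi(y)+\phi(-y)$ is nondecreasing in $y\ge0$.
For (ii), every $y\ge0$ satisfies
\[
  \Prob(|X|>2+y)\le3e^{-(y+2)^2}\le\sqrt{2/\pi}\,e^{-(y+1)^2/2}\le\Prob(|g|>y).
\]
So (i) gives $X\preceq2\,\sign(g)+g=\frac34\cdot\frac83\sign(g)+\frac14\cdot4g$.
Moreover $\frac83\sign(g)\preceq4g$ by (i) and Jensen's inequality, since $4\E|g|>\frac83$.
Convexity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $m=\lfloor(n+1)/3\rfloor\ge2$ and sort each fold increasingly.
No fourth fold is needed, and $w_k$ is independent of $A$.
The $k$-th of $m$ uniform order statistics has density $e^{-U}$ on $(0,1)$, where
\[
  U''(y)=\frac{k-1}{y^2}+\frac{m-k}{(1-y)^2}\ge m-1 .
\]
By Caffarelli's contraction theorem~\cite{Caf00}, a law with this property is the image of $\calN(0,1)$ under an $(m-1)^{-1/2}$-Lipschitz map.
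Compose this map with the quantile function of $\nu$.
Then $w_k$ has the law of $\Psi(g)-\Psi(g')$ for an $L(m-1)^{-1/2}$-Lipschitz function $\Psi$.
Lemma~\ref{lem:symmetric}(i) gives $w_k\preceq\calN(0,2L^2/(m-1))$.
Since $m-1\ge(n-4)/3$, the result follows from~\eqref{eq:ranks}.
\end{proof}

For dependent coordinates, sorting is replaced by matching to a common fold.
Let $W_\infty$ be the $\infty$-Wasserstein distance for the Euclidean norm.
The following tail bound is proved in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
There is $K=K(\delta,\lambda)$ such that, for $\nu$ in class (c), the empirical measure $\hat\nu$ of $m\ge2$ samples satisfies
$\Prob\bigl(W_\infty(\hat\nu,\nu)>Kh_\delta(m)\sqrt s\bigr)\le e^{-s}$ for all $s\ge1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $m=\lfloor(n+1)/4\rfloor\ge\max\{2,n/5\}$ and a fourth fold $D=(d_1,\dots,d_m)$.
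Rearrange each list $S\in\{A,B,C\}$ by the first permutation that minimizes $\max_k\norm{s_{(k)}-d_k}_2$.
By Birkhoff's theorem, this minimum equals $W_\infty(\hat\nu_S,\hat\nu_D)$.
Thus
\[
  \max_k\norm{w_k}_2\le M:=W_\infty(\hat\nu_B,\nu)+W_\infty(\hat\nu_C,\nu)+2W_\infty(\hat\nu_D,\nu).
\]
The variable $M$ is independent of $A$.
With $H:=4Kh_\delta(m)$, Lemma~\ref{lem:tail} gives $\Prob(M>H\sqrt s)\le3e^{-s}$ for $s\ge1$.

Fix $A$ and an entry $a_j$.
Let $z$ be the residual $w_k$ at the position $k$ to which $a_j$ moves.
This position depends only on $(A,D)$, so $z$ is symmetric given $A$, and $\norm{z}_2\le M$.
Let $G\sim\calN(0,I)$.
Convexity, Lemma~\ref{lem:symmetric}(ii) and Jensen's inequality give, conditionally on $A$,
\[
  \E\phi(a_j+z)\le\frac1\delta\sum_i\E\phi(a_j+\delta z_i\mathbf e_i)
  \le\frac1\delta\sum_i\E\phi(a_j+4\delta HG_i\mathbf e_i)\le\E\phi(a_j+4\delta HG).
\]
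Averaging over $j$ in~\eqref{eq:ranks} proves~\eqref{eq:oracle} for $\calN(0,(4\delta H)^2I)$, and hence for any larger variance.
Finally, $h_\delta(m)=O(h_\delta(n))$.
\end{proof}

\section{Comparison with Other Policies and Models}\label{sec:lower}

\subsection{The Amount of Noise}

Say that a centered kernel $\kappa$ \emph{suffices} for a class $\calF$ with $n$ samples if every two-stage problem satisfying Assumption~\ref{as:convex} has a data-driven policy that satisfies~\eqref{eq:goal} for all $\nu\in\calF$.
The policy may be randomized and tailored to the problem.
Write $V(\kappa):=\int\norm{w}_2^2\dif\kappa(w)$, and note that $V(\kappa_{\rho,R})=9\delta^2R^2\rho$.

\begin{theorem}\label{thm:lower}
There are constants $c_\delta>0$ such that a kernel that suffices with $n$ samples satisfies
\[
  V(\kappa)\ge\begin{cases}
  c_\delta R^2n^{-\min\{1/2,\,2/\delta\}}&\text{for class (a)},\\
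  c_1L^2n^{-1}&\text{for class (b)},\\
  c_\delta n^{-2/\delta}&\text{for class (c) with }\lambda\ge2 .
  \end{cases}
\]
\end{theorem}

The proof uses the methods of Le Cam and Assouad~\cite{Tsy09}.
Its last step resembles the local perturbations used for transport maps in~\cite{HR21}.

\begin{proof}
Consider problems in which $x$ is chosen from a compact convex set and a jointly convex cost $F(x,\xi)\ge0$ is then paid.
If $F(x,\cdot)$ has a $\beta$-Lipschitz gradient for every $x$, then $v(\nu*\kappa)\le v(\nu)+\beta V(\kappa)/2$.
So it is enough to bound the minimax regret from below for problems in which $\beta$ depends only on $\delta$.
By scaling, take $R=L=1$.

\emph{Step 1: the rate $n^{-1/2}$ for class (a).}
Let $\epsilon:=1/(8\sqrt n)$ and let $p_\pm$ be the Bernoulli laws with means $\frac12\pm\epsilon$.
Their Kullback--Leibler divergence is at most $64\epsilon^2/3$.
By Pinsker's inequality, $p_+^{\otimes n}$ and $p_-^{\otimes n}$ are within total variation distance $\frac12$.
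Consequently, if the regrets of every decision under the two laws sum to at least $\sigma$, then every policy has expected regret at least $\sigma/4$ under one of them.

Let $H(z):=|z|$ for $|z|\ge\frac14$ and $H(z):=2z^2+\frac18$ otherwise.
Using only the first coordinate of the uncertainty, take $F(x,\xi)=H(\xi-x)$ with $x\in[\frac14,\frac34]$, so that $\beta=4$.
The regrets under $p_+$ and $p_-$ are $2\epsilon(\frac34-x)$ and $2\epsilon(x-\frac14)$, and they sum to $\epsilon$.

\emph{Step 2: class (b).}
Let $\nu_\pm$ be the equal mixture of the uniform law on $[0,\frac12]$ and the law of $Y/2$ for $Y\sim p_\pm$.
These laws have $1$-Lipschitz quantile functions, and their means differ by $\epsilon/2$.
Their $n$-fold products are again within total variation distance $\frac12$.
For $F(x,\xi)=(x-\xi)^2$ with $x\in[0,1]$, the two regrets sum to at least $\epsilon^2/8$.

\emph{Step 3: the rate $n^{-2/\delta}$ for classes (a) and (c).}
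Fix a smooth nonzero function $\chi\ge0$ that is even in $w_1$ and compactly supported in $(-\frac12,\frac12)^\delta$.
For $|y|\le1$, let $z(y,w):=\chi(w)(y-w_1)$.
Along a direction $(\dot y,\dot w)$, the function and its first two derivatives satisfy
\[
  |z|\le2\chi,\qquad\dot z=\chi\dot y+O(\norm{\dot w}_2),\qquad\ddot z=O\bigl(|\dot y|\norm{\dot w}_2+\norm{\dot w}_2^2\bigr).
\]
Hence, for constants $K'$ and $K$ depending only on $\chi$, the second derivative of $z^2$ is
\begin{equation}\label{eq:semiconvex}
  2\dot z^2+2z\ddot z\ge\chi^2\dot y^2-K'\chi|\dot y|\norm{\dot w}_2-K'\norm{\dot w}_2^2\ge-2K\norm{\dot w}_2^2 .
\end{equation}
Divide the unit cube into $N=r^{-\delta}$ cells with side $r:=1/\lceil(2n)^{1/\delta}\rceil$ and centers $o_j$.
For $x\in[-1,1]^N$, define
\[
  F(x,\xi):=K\norm{\xi}_2^2+r^2\sum_{j=1}^Nz\bigl(x_j,(\xi-o_j)/r\bigr)^2 .
\]
Near any $\xi$, at most one summand is nonzero.
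So $F$ is jointly convex by~\eqref{eq:semiconvex}, and its Hessian in $\xi$ is bounded independently of $r$.

For $\theta\in\{-1,1\}^N$, let $\nu_\theta$ have density $1+\frac12\theta_j\sign(w_1)$ at the point $o_j+rw$ of cell $j$.
These laws belong to both classes, and they give each cell mass $1/N$.
Put $I_0:=\int\chi^2$ and $\gamma:=\int\chi^2|w_1|/(2I_0)\in(0,1)$.
Expanding the square shows that the regret of $x$ under $\nu_\theta$ is
\[
  \frac{r^2I_0}{N}\sum_{j=1}^N(x_j-\gamma\theta_j)^2 .
\]
Draw $\theta$ uniformly.
Cell $j$ contains no sample with probability at least $1-n/N\ge\frac12$.
On that event, $\theta_j$ is still uniform given the data.
The average regret of any policy is therefore at least $r^2I_0\gamma^2/2$, which is of order $n^{-2/\delta}$.
\end{proof}

\subsection{Single Distributionally Robust Models}

We now ask whether one model, used in the usual way, could replace the two reflected models.
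Let the uncertainty be scalar.
A \emph{$b$-bounded ambiguity rule} assigns to each $Z\in[-1,1]^n$ a nonempty set $\calP(Z)$ of laws $p$ on $\R$ with $\int\xi^4\dif p\le b^4$.
Applying the rule to the samples $Z_t$ of each stage gives a DR-MCO model, in which the integral in~\eqref{eq:dp} is replaced by its supremum over $\calP(Z_t)$.
The rule may depend on $T$, but not on the costs.
We assume that the extreme means
\[
  \mu^+(Z):=\sup_{p\in\calP(Z)}\int\xi\dif p,\qquad\mu^-(Z):=\inf_{p\in\calP(Z)}\int\xi\dif p
\]
and the selected optimal policy are measurable in the data.
On a bounded uncertainty set, this includes the nominal, CVaR, robust, Wasserstein and restricted Wasserstein models built on empirical measures in~\cite{ZS22}.
It also includes $\calP(Z)=\{\hat\nu_Z*\kappa\}$ for the kernels of Theorem~\ref{thm:main}.

Let $\nu^0$ and $\nu^1$ have densities $\frac12$ and $(2+\xi)/4$ on $[-1,1]$.
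Their means are $0$ and $\frac16$, and both belong to class (b) with $L=4$.

\begin{theorem}\label{thm:single}
Fix $n\ge1$, $b>0$, $M\ge1$, and a centered kernel $\kappa$ of finite variance $V$.
For all sufficiently large $T$ and every $b$-bounded ambiguity rule, there are a $T$-stage problem satisfying Assumption~\ref{as:convex} and a common stage law $\nu\in\{\nu^0,\nu^1\}$ with the following property.
The value $v(\nu*\kappa)$ is finite, and every optimal DR-MCO policy has expected out-of-sample cost greater than $M\,v(\nu*\kappa)$.
\end{theorem}

\begin{proof}
Let $N:=T-1$.
In both problems below, the only free decision $y$ is made in stage 1, and later states record $y$ and the outcomes.
The DR-MCO model then minimizes over $y$ the functional
\[
  \calR(F):=\sup_{p_2\in\calP(Z_2)}\int\cdots\sup_{p_T\in\calP(Z_T)}\int F\dif p_T\cdots\dif p_2
\]
of the total cost $F$.
This functional is monotone and subadditive, and it dominates the expectation under each product of admissible laws.
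Suppose that continuous functions $X_t(\xi_t)$ have mean at most $0$ and second moment at most $\sigma^2$ under every $p\in\calP(Z_t)$.
Then
\begin{equation}\label{eq:mart}
  \calR\Bigl(\bigl(\textstyle\sum_tX_t\bigr)_+\Bigr)\le\sigma\sqrt N .
\end{equation}
Indeed, $(a+X)_+^2\le a_+^2+2a_+X+X^2$ gives $\calR((\sum_tX_t)_+^2)\le N\sigma^2$ by recursion, and we apply $z\le(z^2/c+c)/2$ with $c=\sigma\sqrt N$.

Put $s_0:=(2/3)^n/144$.
Choose $\epsilon\in(0,1]$ with $4b^2\epsilon\le s_0$ and $\epsilon^2(1+V)\le s_0$, and then $\Lambda$ with $\Lambda\epsilon s_0/2>M(2+V)$.
Below we choose $\tau\in(0,\frac1{12}]$ small and then $N$ large.
None of these choices depends on the rule.

\emph{Case 1: for one of the two laws, with mean $\mu$, we have $\E\mu^+\ge\mu+\tau$ or $\E\mu^-\le\mu-\tau$.}
We treat the first alternative.
The second follows by changing the sign of $S$ below.
Let $S:=\sum_t(\xi_t-\mu)$, and pay $y\ge0$ in stage 1 and $2(S-y)_+$ in stage $T$.
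Put $U:=\sum_t(\mu^+(Z_t)-\mu)$.
The in-sample cost of $y$ is at least $2U-y$.
If $U\ge0$, the in-sample cost of $y=U$ is at most $U+4b\sqrt N$ by~\eqref{eq:mart}.
So every optimal decision satisfies $\hat y\ge U-4b\sqrt N$, which is also true when $U<0$.
The expected out-of-sample cost is thus at least $\tau N-4b\sqrt N$.
The decision $y=0$ shows that $v(\nu*\kappa)\le2\sqrt{N(1+V)}$, and the claim follows for large $N$.

\emph{Case 2: under both laws, $\mu-\tau<\E\mu^-\le\E\mu^+<\mu+\tau$.}
Under $\nu^1$ we have $\E\mu^+\ge\frac1{12}$.
Since $\mathrm d\nu^1/\mathrm d\nu^0\le\frac32$, it follows that $s:=\E(\mu^+)^2\ge s_0$ under $\nu^0$.
Take $\nu=\nu^0$, and write $\bar y_t:=\mu^+(Z_t)$ and $\omega_t:=\mu^+(Z_t)-\mu^-(Z_t)$, so that $\E\omega_t\le2\tau$.
Let the decision be $y\in[-b,b]^N$ and, with $\xi=(\xi_2,\dots,\xi_T)$, let the total cost be
\[
  \norm{\xi-y}_2^2+\Lambda G(y,\xi),\qquad
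  G(y,\xi):=\bigl(\norm{(1+\epsilon)y-\epsilon\xi}_2^2-(1+\epsilon)sN\bigr)_+ .
\]
This cost is jointly convex.

We first show that the model regards $G(\bar y,\cdot)$ as negligible.
Define
\[
  X_t:=\bigl(\bar y_t-\epsilon(\xi_t-\bar y_t)\bigr)^2-\bar y_t^2-2b\omega_t-\epsilon s .
\]
Under every $p\in\calP(Z_t)$, its mean is at most $4b^2\epsilon^2-\epsilon s\le0$, and its second moment is bounded in terms of $b$.
Moreover $G(\bar y,\xi)\le(\sum_tX_t)_++|\sum_t(\bar y_t^2-s)|+2b\sum_t\omega_t$.
By~\eqref{eq:mart} and the independence of the $Z_t$,
\[
  \E\,\calR(G(\bar y,\cdot))\le K\sqrt N+4b\tau N
\]
for a constant $K$ depending only on $b$.

Next, $\calR(\norm{\xi-y}_2^2)=\sum_t\psi_t(y_t)$, where $\psi_t(y_t):=\sup_{p\in\calP(Z_t)}\int(\xi_t-y_t)^2\dif p$.
Expanding around $\bar y_t$ gives $\psi_t(y_t)\ge\psi_t(\bar y_t)+(y_t-\bar y_t)^2-4b\omega_t$.
Comparing an optimal decision $\hat y$ with $\bar y$, we obtain
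\[
  \E\norm{\hat y-\bar y}_2^2\le8b\tau N+\Lambda\bigl(K\sqrt N+4b\tau N\bigr).
\]
Since $\E\norm{\bar y}_2^2=sN\ge s_0N$, taking $\tau$ small and $N$ large ensures that $(1+\epsilon)^2\E\norm{\hat y}_2^2\ge(1+\frac32\epsilon)sN$.
Out of sample, $\xi$ is centered and independent of $\hat y$.
By Jensen's inequality, the expected cost is at least
\[
  \Lambda\bigl((1+\epsilon)^2\E\norm{\hat y}_2^2-(1+\epsilon)sN\bigr)\ge\Lambda\epsilon s_0N/2>M(2+V)N .
\]
Finally, use $y=0$ under outcomes $\eta_t\sim\nu^0*\kappa$.
Since $\epsilon^2\E\eta_t^2\le s$, we get
\[
  v(\nu*\kappa)\le(1+V)N+\Lambda\,\E\bigl|\norm{\eta}_2^2-\E\norm{\eta}_2^2\bigr| .
\]
By the law of large numbers in $L^1$, this is at most $(2+V)N$ for large $N$.
\end{proof}

The two cases describe different failures.
A model that hedges against an error in the mean accumulates a fictitious drift over the stages.
A model that trusts a nearly unbiased estimate of the mean overfits.
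The reflected policy avoids both, because each of its models receives outcomes whose conditional mean is exactly the mean that the model assumes.

\section{Concluding Remarks}\label{sec:conclusion}

For jointly convex problems with independent stages and bounded uncertainty of known range, not knowing the distributions costs at most as much as a fixed amount of centered noise, whatever the horizon and the costs.
We determined the order of the least sufficient variance for arbitrary distributions on a cube when $\delta\ne4$, and for scalar distributions with Lipschitz quantile functions.
Logarithmic gaps remain for $\delta=4$ in class (a), and in class (c).

The results have several limitations.
The class parameters must be known, and the bound says nothing if the added noise makes the problem infeasible.
The in-sample value bounds the out-of-sample cost in expectation only, and the noise scale in Corollary~\ref{cor:confidence} grows as $1/(1-\alpha)$.
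We assumed that the two in-sample models are solved exactly.
They need no worst-case subproblem, but we make no claim about the complexity of solving them, and we have not tested the policy numerically.
Extensions to stagewise dependent uncertainty and to data-driven kernel sizes remain open.

\appendix
\section{A Tail Bound for the Matching Distance}\label{app:tail}

We follow the multiscale argument of Garc\'ia Trillos and Slep\v{c}ev~\cite{GS15} and keep track of the failure probability.
We use their Theorem 1.2 for the unit cube.
It states that two measures of equal mass with densities $p_1,p_2$ between $1/\lambda'$ and $\lambda'$ are at $W_\infty$-distance at most $K(\delta,\lambda')\norm{p_1-p_2}_{L^\infty}$.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
All implied constants depend only on $\delta$ and $\lambda$.
Put $\Lambda:=60\lambda s\ln m$.
If $\Lambda>m$, then $h_\delta(m)\sqrt s$ is bounded below by a positive constant, and the claim follows from $W_\infty\le\sqrt\delta$.

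Otherwise, let $j^*\ge0$ be the largest integer with $2^{j^*\delta}\Lambda\le m$.
For $0\le j\le j^*$, set $\epsilon_j:=\frac12(2^{j\delta}\Lambda/m)^{1/2}\le\frac12$.
For a dyadic cube $E$ of side $2^{-j}$, the multiplicative Chernoff bound gives
\[
  \Prob\bigl(|\hat\nu(E)/\nu(E)-1|>\epsilon_j\bigr)\le2e^{-m\nu(E)\epsilon_j^2/3}\le2e^{-\Lambda/(12\lambda)}=2m^{-5s}.
\]
There are at most $m$ such cubes with $j\le j^*$.
So none of these deviations occurs, except with probability at most $2m^{1-5s}\le e^{-s}$.

Assume that none occurs.
Let $\nu_j$ equal $(\hat\nu(E)/\nu(E))\,\nu$ on each dyadic cube $E$ of side $2^{-j}$.
Then $\nu_0=\nu$ and $W_\infty(\nu_{j^*},\hat\nu)\le\sqrt\delta\,2^{-j^*}$.
For $j<j^*$, the measures $\nu_j$ and $\nu_{j+1}$ have equal mass on each cube of side $2^{-j}$.
Their densities lie between $1/(2\lambda)$ and $2\lambda$, and differ by at most $2\lambda\epsilon_{j+1}$.
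Rescaling each cube and applying the quoted theorem gives $W_\infty(\nu_j,\nu_{j+1})=O(2^{-j}\epsilon_{j+1})$.
Therefore
\[
  W_\infty(\hat\nu,\nu)=O\Bigl(2^{-j^*}+\sqrt{\Lambda/m}\sum_{j=1}^{j^*}2^{j(\delta/2-1)}\Bigr).
\]
By the choice of $j^*$, the right-hand side is $O((\Lambda/m)^{1/\delta})$ for $\delta\ge3$ and $O(\sqrt{\Lambda/m}\,\ln m)$ for $\delta=2$.
In both cases it is $O(h_\delta(m)\sqrt s)$.
\end{proof}

\end{document}
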